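# How Many Unobserved Variables Can a Dynamic Graph with Bounded Lags Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of unobserved variables that a dynamic causal graph of Markov order 1, without contemporaneous causation, needs in order to induce a given compressed graph. For $m$ observed variables, bi-directed lags of absolute value at most $L$, and directed lags at most $L+1$, the worst case is exactly $mL+m^2\lceil L/2\rceil$, plus $\lfloor m^2/4\rfloor$ when $L$ is even. If the model is free to induce additional edges at longer lags, the worst case for $m\ge2$ falls to $m^{3/2}(L+1)$, up to a factor $O(\log^{3/2}(m(L+1)))$.

## 1. Background and Terminology

**1.1. Introduction.** An unexplained dependence between two time series is usually attributed to variables that were not measured. When each causal influence takes one time-step, the lags of the dependence limit how simple that explanation can be. For example, suppose the only edge is $A^{t-1}\leftrightarrow B^t$. One unobserved variable cannot produce it, since that variable confounds $A$ and $B$ either at lag 0 alone or, if it has a self-loop, at every lag. Two suffice: $A\leftarrow H\to D\to B$.

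Davis, Kummerfeld, Danks and Plis [1] solved the forward problem of computing the observed edges and their lags from a known full graph. This paper goes backward and asks how many unobserved variables an observed graph with bounded lags can force us to posit. We find the exact worst case when the whole graph must be reproduced. We find the worst case up to a logarithmic factor when only the lags in a window must be reproduced. The first answer is quadratic in the number of observed variables, and the second has exponent $3/2$.

For static measurement models, Markham and Grosse-Wentrup [6] identify the least number of latent variables with an edge clique cover number. Its maximum on $m$ nodes is $\lfloor m^2/4\rfloor$, by a theorem of Erdős, Goodman and Pósa [2]. Our covering theorem extends that result to graphs that repeat in time. The canonical DAG construction, as used for time series in [3], instead spends one latent process on each repeating bi-directed edge. Salehkaleybar, Etesami, Kiyavash and Zhang [7] minimize the number of latent processes subject to the directed lags alone. They show that this is NP-hard and give algorithms for restricted acyclic networks. Confounding at lag 0 is also related, with arrows reversed, to Ho's same-step competition graphs [4], which are defined on all vertices of a digraph rather than on an observed subset. To our knowledge, neither worst case considered here has been determined before.

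**1.2. Assumptions.** As in [1], the full graph is causally sufficient, has Markov order 1, and has no contemporaneous causation. A *model* over a set $O$ of observed variables is therefore a finite directed graph on $O\cup U$, where $U$ is the set of unobserved variables and an edge $X\to Y$ stands for $X^{t-1}\to Y^t$ at every time $t$. Cycles and self-loops are allowed everywhere, including within $U$. Our results concern the edges and lags that a model induces. We do not consider parameters or Markov equivalence.

**1.3. Mathematical Notation.** Intervals are sets of integers, logarithms have base 2, and $X\oplus Y=\{x+y\mid x\in X,\ y\in Y\}$.

A *compressed graph* $\mathcal G$ over $O$ assigns to each ordered pair $A,B\in O$ a set $d_{AB}$ of positive integers and a set $b_{AB}$ of integers. Here $k\in d_{AB}$ means $A^{t-k}\to B^t$, and $k\in b_{AB}$ means $A^{t-k}\leftrightarrow B^t$. We require $b_{BA}=-b_{AB}$. We also require $0\notin b_{AA}$, since that lag would join $A^t$ to itself.

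A *hidden walk* in a model is a directed walk of positive length whose intermediate nodes lie in $U$. The *footprint* of $H\in U$ is

$$K(H)=\{(A,k)\mid A\in O\text{ and some hidden walk from }H\text{ to }A\text{ has length }k\}.$$

We call $(A,k)$ a *point* with variable $A$ and *delay* $k$. The *marginal* of the model is the compressed graph with

$$\begin{aligned}
d_{AB}&=\{k\mid \text{some hidden walk from }A\text{ to }B\text{ has length }k\},\\
b_{AB}&=\{k'-k\mid (A,k),(B,k')\text{ are distinct points of one footprint}\}.
\end{aligned}$$

These are the forward inference rules (2.1) and (2.2) of [1], with the trivial lag $0\in b_{AA}$ discarded.

Fix an integer $L\ge0$. The *$L$-truncation* of a compressed graph is obtained by intersecting each $d_{AB}$ with $[1,L+1]$ and each $b_{AB}$ with $[-L,L]$. A compressed graph is *$L$-bounded* if it equals its $L$-truncation.

**1.4. Formal Statement of the Backward Inference Problem.** Let $|O|=m$. Define $N(m,L)$ to be the least $n$ such that every $L$-bounded graph over $O$ is the marginal of a model with $|U|\le n$.

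An analysis of data examines only finitely many lags, so we also consider a weaker requirement. Define $N^*(m,L)$ to be the least $n$ such that every $L$-bounded graph over $O$ is the $L$-truncation of the marginal of a model with $|U|\le n$. The problem is to determine these two numbers. Put

$$g(m,L)=m^2\lceil L/2\rceil+\begin{cases}\lfloor m^2/4\rfloor&\text{if $L$ is even,}\\ 0&\text{if $L$ is odd.}\end{cases}$$

Sections 2–4 construct models. Section 5 proves that $N(m,L)=mL+g(m,L)$, and Section 6 determines $N^*(m,L)$ for $m\geq 2$ up to a logarithmic factor. The graphs used for both lower bounds have no directed edges, so the results also hold under any smaller bound on the directed lags.

## 2. Models from Clique Covers

This section reduces the construction of a model to a covering problem. Given a compressed graph $\mathcal G$, let $\Gamma(\mathcal G)$ be the undirected graph on $O\times\mathbb Z$ in which $(A,s)$ and $(B,t)$ are adjacent when $t-s\in b_{AB}$.

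A *translate* of a set of vertices is obtained by adding a constant to all of their times. The edges of $\Gamma(\mathcal G)$ fall into *classes* under translation. There is one class for each element of $b_{AB}$, for each unordered pair of distinct variables $A,B$, and one for each positive element of each $b_{AA}$. A clique *covers* a class if it contains an edge of that class. A *cover* is a list of cliques that together cover every class.

If $\mathcal G$ is the marginal of a model, then by definition the footprints form a cover of $\Gamma(\mathcal G)$. In the other direction, we can prescribe footprints at the cost of one chain of delays for each observed variable.

**Lemma 2.1.** *Let $T\ge L$, let $d_{AB}\subseteq[1,L+1]$ for $A,B\in O$, and let $Q_1,\dots,Q_r\subseteq O\times[1,T+1]$. There is a model with $mT+r$ unobserved variables whose directed lag sets are the $d_{AB}$, and whose footprints are $Q_1,\dots,Q_r$ and $mT$ single points.*

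*Proof.* For each $A\in O$, create a chain

$$D_{A,T}\to\dots\to D_{A,1}\to D_{A,0}=A,$$

in which all nodes but the last are unobserved. For each $i$, create an unobserved node $R_i$ with an edge to $D_{A,k-1}$ for every $(A,k)\in Q_i$. Finally, add $A\to D_{B,k-1}$ for every $k\in d_{AB}$.

Each unobserved chain node has exactly one child. Hence $K(D_{A,j})=\{(A,j)\}$ for $j\geq 1$, and $K(R_i)=Q_i$. No $R_i$ has a parent, so the hidden walks from $A$ to $B$ have exactly the lengths in $d_{AB}$. ∎

## 3. Local Covering Steps

Let $\mathcal G$ be $L$-bounded. We will cover $\Gamma(\mathcal G)$ by edges and triangles, a few variables at a time. Throughout, write

$$\rho=\begin{cases}2L+1&\text{if $L$ is even,}\\2L+2&\text{if $L$ is odd.}\end{cases}$$

**3.1. Bi-Directed Self-Loops.** We first cover the classes of a single variable $A$, using the familiar argument that bounds the size of a sum-free subset of an interval.

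Suppose $b_{AA}$ is nonempty, with largest element $M$. Split $[1,M]$ into the pairs $\{x,M-x\}$ with $1\le x<M/2$ and one last group. The last group is $\{M\}$ if $M$ is odd and $\{M/2,M\}$ if $M$ is even. There are $\lceil M/2\rceil$ groups.

If a group contains one element of $b_{AA}$, an edge covers it. If it contains two, and $x$ is the smaller, then $\{(A,0),(A,x),(A,M)\}$ is a triangle that covers both. Therefore $\lceil L/2\rceil$ cliques suffice for $b_{AA}$.

**3.2. Matching Two Lag Sets.** The remaining steps rely on an inequality for three sets of lags. We use Kneser's theorem [5] in its standard form for several summands. If $X,Y,Z$ are nonempty subsets of a finite abelian group, and $S$ is the stabilizer of $X\oplus Y\oplus Z$ under translation, then

$$|X\oplus Y\oplus Z|\ge|X\oplus S|+|Y\oplus S|+|Z\oplus S|-2|S|.$$

**Lemma 3.1.** *If $X,Y,Z\subseteq[-L,L]$ are nonempty and $0\notin X\oplus Y\oplus Z$, then $|X|+|Y|+|Z|\le\rho+L+1$.*

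*Proof.* Reduce modulo $3L+1$. This is injective on $[-L,L]$. The sumset still omits $0$, because every sum has absolute value at most $3L$.

Let the stabilizer $S$ of the sumset have order $s$ and index $q$, so that $qs=3L+1$. The sumset is a nonempty union of cosets of $S$ that omits $S$ itself. Thus $q\ge2$, and the sumset has at most $(q-1)s$ elements. Kneser's theorem gives

$$|X\oplus S|+|Y\oplus S|+|Z\oplus S|\le(q+1)s.$$

The cosets of $S$ are the residue classes modulo $q$. So the numbers of residue classes met by $X$, $Y$ and $Z$ add up to at most $q+1$. Each residue class contains at most

$$\left\lceil\frac{2L+1}{q}\right\rceil=\left\lceil\frac{2s}{3}+\frac1{3q}\right\rceil$$

elements of $[-L,L]$. Since $3$ does not divide $s$, there are two cases.

(1) If $s\equiv1\pmod 3$, then
$$|X|+|Y|+|Z|\le\frac{(q+1)(2s+1)}3=3L+2-\frac{(q-2)(s-1)}3\le3L+2.$$

(2) If $s\equiv2\pmod 3$, then
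$$|X|+|Y|+|Z|\le\frac{(q+1)(2s+2)}3=3L+3-\frac{(q-2)(s-2)}3\le3L+3.$$

The value $3L+3$ requires $q=2$ or $s=2$. Then $3L+1$ is even, so $L$ is odd. ∎

**Lemma 3.2.** *Let $X,Y,Z\subseteq[-L,L]$ with $|Z|\ge L+1$. The disjoint union of $X$ and $Y$ can be partitioned into at most $\rho$ parts, each of which is a single element or a pair $x\in X$, $y\in Y$ with $x+y\in Z$.*

*Proof.* Form the bipartite graph on $X$ and $Y$ that joins $x$ to $y$ when $x+y\in Z$. Take the pairs of a maximum matching, together with the unmatched elements. By König's theorem, a maximum matching and a minimum vertex cover have the same size. Hence the number of parts equals the size of a largest independent set.

Let such a set consist of $X'\subseteq X$ and $Y'\subseteq Y$. If either is empty, its size is at most $2L+1\le\rho$. Otherwise Lemma 3.1 applies to $X'$, $Y'$ and $-Z$, and gives

$$|X'|+|Y'|\le\rho+L+1-|Z|\le\rho.\qquad∎$$

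**3.3. Edges from a Pair to a Third Node.** Call distinct variables $A,B$ a *heavy pair* if $|b_{AB}|\ge L+1$. Let $A,B$ be heavy and let $C$ be another variable. Apply Lemma 3.2 with

$$X=b_{AC},\qquad Y=b_{CB},\qquad Z=b_{AB}.$$

Each single element is covered by an edge. Each pair $x,y$ is covered by the triangle $\{(A,0),(C,x),(B,x+y)\}$. Therefore $\rho$ cliques cover all classes between $C$ and $\{A,B\}$.

**3.4. Edges Within a Pair.** For a heavy pair $A,B$, the two self-loops can be stored in a single lag set by giving them opposite signs. Apply Lemma 3.2 with

$$X=Z=b_{AB},\qquad Y=\big(b_{AA}\cap[1,L]\big)\cup\big(b_{BB}\cap[-L,-1]\big).$$

The elements of $X$ and $Y$ list every class involving only $A$ and $B$. Single elements are again covered by edges. A pair $x,y$ is covered by the triangle

$$\{(A,0),(A,y),(B,x+y)\}\ \text{ if }y>0,\qquad\{(A,0),(B,x),(B,x+y)\}\ \text{ if }y<0.$$

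In both cases the three edges have lags $x$, $y$ and $x+y$, and each lag belongs to the required set. Therefore $\rho$ cliques cover all classes within the pair.

## 4. The Sequential Backward Inference Algorithm

We now combine these steps. Removing two variables at a time follows the usual inductive proof of the theorem in [2].

**4.1. Constructing the Cover.** The input is an $L$-bounded graph $\mathcal G$ on $m$ variables.

(1) While the remaining variables include a heavy pair $A,B$:

- (a) For each other remaining variable $C$, output the cliques of Section 3.3.
- (b) Output the cliques of Section 3.4.
- (c) Remove $A$ and $B$.

(2) For each remaining variable, output the cliques of Section 3.1.

(3) For each class between two distinct remaining variables, output one edge.

**Theorem 4.1.** *For every $L$-bounded graph $\mathcal G$ on $m$ variables, this algorithm covers $\Gamma(\mathcal G)$ with at most $g(m,L)$ edges and triangles.*

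*Proof.* We use induction on $m$. If there is no heavy pair, which includes the cases $m\le1$, the number of cliques is at most

$$m\lceil L/2\rceil+\binom m2L\le m^2\lceil L/2\rceil\le g(m,L).$$

Otherwise, the first pass through step (1) covers every class involving $A$ or $B$, using at most $(m-1)\rho$ cliques. The rest of the algorithm uses at most $g(m-2,L)$. For either parity of $L$, the definitions give

$$g(m-2,L)+(m-1)\rho=g(m,L).\qquad∎$$

**4.2. Constructing the Model.** Choose a positive integer $p$, the number of cliques to be served by one unobserved cause.

(1) Divide the cover into at most $\lceil g(m,L)/p\rceil$ batches of at most $p$ cliques each.

(2) Number the cliques in each batch $0,1,2,\dots$, and translate clique $i$ so that its earliest time is $1+i(2L+1)$.

(3) Apply Lemma 2.1 to the directed lags of $\mathcal G$, with $T=L+(p-1)(2L+1)$. Take the union of each batch as one of the prescribed footprints.

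**Lemma 4.2.** *The resulting model has at most*

$$mL+m(p-1)(2L+1)+\lceil g(m,L)/p\rceil\tag{4.1}$$

*unobserved variables. The $L$-truncation of its marginal is $\mathcal G$. If $p=1$, the marginal itself is $\mathcal G$.*

*Proof.* Any two times in a clique differ by at most $L$. So all translated times lie in $[1,T+1]$, and Lemma 2.1 gives the count and the directed lags.

Pairs of points in the same clique induce exactly the bi-directed lags of $\mathcal G$, because the cliques form a cover. Points in different cliques of one batch are at least $L+1$ apart in time, so the truncation removes the lags they induce. When $p=1$ there are no such pairs. ∎

## 5. The Exact Number of Unobserved Variables

The construction with $p=1$ cannot be improved in the worst case, even by one variable.

**Theorem 5.1.** *For all $m\ge1$ and $L\ge0$,*

$$N(m,L)=mL+g(m,L).$$

The upper bound is Lemma 4.2. We divide the lower bound into two parts. The first counts the unobserved variables forced by a triangle-free graph, and the second supplies suitable graphs.

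**5.1. Proof for Triangle-Free Graphs.**

**Lemma 5.2.** *Suppose $\Gamma(\mathcal G)$ is triangle-free and has $e$ edge classes. If $L\ge1$, suppose also that for each $A\in O$ there is a $B\in O$, possibly equal to $A$, with $L\in b_{BA}$. Then every model with marginal $\mathcal G$ has $|U|\ge e+mL$.*

*Proof.* Footprints are cliques, so each has at most two points and covers at most one class. Hence at least $e$ unobserved variables have two-point footprints. This settles the case $L=0$.

Let $L\ge1$, and fix $A$ and $B$ with $L\in b_{BA}$. Choose $H\in U$ with

$$K(H)=\{(B,k),(A,k+L)\}$$

and with $k$ as small as possible. Take a hidden walk

$$H\to H_1\to\dots\to H_{k+L-1}\to A.$$

Adding $i$ to the delays in $K(H_i)$ gives a subset of $K(H)$ that contains $(A,k+L)$. This subset cannot also contain $(B,k)$, since $H_i$ would then contradict the minimality of $k$. Therefore $K(H_i)=\{(A,k+L-i)\}$.

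In particular, each of $\{(A,1)\},\dots,\{(A,L)\}$ is a footprint. As $A$ varies, we obtain $mL$ different one-point footprints, and so $mL$ further unobserved variables. ∎

**5.2. Construction of Extremal Graphs.** It remains to satisfy Lemma 5.2 with $e=g(m,L)$. In each of the following cases, all directed lag sets are empty.

(1) *$L$ is odd.* Let every $b_{AB}$, including $b_{AA}$, consist of the odd integers in $[-L,L]$. Coloring $(A,t)$ by the parity of $t$ shows that $\Gamma(\mathcal G)$ is bipartite. We have $L\in b_{AA}$ for all $A$, and
$$e=m\,\frac{L+1}2+\binom m2(L+1)=g(m,L).$$

(2) *$L$ is even and $m\ge2$.* Divide $O$ into sides of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $b_{AB}$ consist of the odd integers in $[-L,L]$ when $A$ and $B$ are on the same side, and of the even integers in $[-L,L]$ otherwise. Color $(A,t)$ by the parity of $t$ on one side and of $t+1$ on the other. This shows that $\Gamma(\mathcal G)$ is bipartite. We have $L\in b_{BA}$ whenever $A$ and $B$ are on opposite sides, and
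$$e=m\,\frac L2+\binom m2L+\left\lfloor\frac{m^2}4\right\rfloor=g(m,L).$$

(3) *$L$ is even and $m=1$.* Let $b_{AA}=\{s\mid L/2<|s|\le L\}$. Two consecutive gaps greater than $L/2$ add up to more than $L$, so there is no triangle. We have $e=L/2=g(1,L)$, and $L\in b_{AA}$ when $L>0$.

This completes the proof of Theorem 5.1. ∎

These examples also show that Theorem 4.1 is sharp, even if larger cliques are allowed. In particular, $g(m,L)$ is the largest number of edge classes in a triangle-free $\Gamma(\mathcal G)$ with $\mathcal G$ $L$-bounded. For $L=0$ this is Mantel's theorem, and for $m=1$ it is the bound $\lceil L/2\rceil$ on sum-free subsets of $[1,L]$.

## 6. The Number of Unobserved Variables Within a Window

When longer lags are unconstrained, one unobserved cause can serve many cliques, provided that it serves them at well-separated delays. Those delays themselves require unobserved variables. The next theorem shows that balancing the two costs is nearly optimal among all models, including those with unobserved feedback.

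**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $L\ge0$, with $\ell=L+1$,*

$$\frac{c\,m^{3/2}\ell}{\log^{3/2}(m\ell)}\le N^*(m,L)\le3m^{3/2}\ell.$$

**6.1. Proof of the Upper Bound.** Take $p=\lceil\sqrt m/2\rceil$ in Lemma 4.2. We have $p-1<\sqrt m/2$, $2L+1<2\ell$ and $g(m,L)\le m^2\ell/2$. Therefore (4.1) is at most

$$mL+m^{3/2}\ell+\big(m^{3/2}\ell+1\big)\le3m^{3/2}\ell.$$

**6.2. Proof of the Lower Bound.** We use a counting argument. Counting all models would not be enough, because $n$ unobserved variables can have about $n^2$ edges among them. We will show that a model for a bipartite graph can be pruned to one with few edges, while retaining much of its marginal.

Let $n=N^*(m,L)$ and $h=\lfloor m/2\rfloor$. Note that $n\ge1$. Choose disjoint sets $O_1,O_2\subseteq O$ of size $h$, and put

$$\mathcal T=O_1\times O_2\times[-L,L],\qquad M=|\mathcal T|=h^2(2L+1).$$

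For $E\subseteq\mathcal T$, let $\mathcal G_E$ have $b_{AB}=\{s\mid(A,B,s)\in E\}$ and $b_{BA}=-b_{AB}$ for $A\in O_1$ and $B\in O_2$, and no other edges. Fix a model whose marginal has $L$-truncation $\mathcal G_E$. By adding isolated nodes, we may take its unobserved set to be a fixed set $U$ of size $n$. If $m$ is odd, delete the observed variable outside $O_1\cup O_2$. This does not affect hidden walks between the other nodes.

Since $\mathcal G_E$ has no bi-directed edges within either side, distinct points of a footprint whose variables lie on the same side have delays at least $\ell$ apart. Consequently, for every $H\in U$ and $x\geq 1$,

$$\big|\{(A,k)\in K(H)\mid k\le x\}\big|\le2\lceil x/\ell\rceil.\tag{6.1}$$

Set

$$J=\lceil\log(n^2+\ell)\rceil,\qquad\lambda=\lceil4Jn/h\rceil,\qquad\Delta=2+12J\lambda/\ell.$$

Our first lemma is the usual pumping argument for a product of two automata.

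**Lemma 6.2.** *For each $(A,B,s)\in E$, some footprint contains points $(A,k)$ and $(B,k+s)$ whose delays are both at most $2^J$.*

*Proof.* By symmetry, assume $s\ge0$. Among all pairs of points $(A,k),(B,k+s)$ lying in one footprint $K(H)$, choose one with $k$ minimal. Take corresponding hidden walks

$$H=u_0\to\dots\to u_{k-1}\to A,\qquad H=v_0\to\dots\to v_{k+s-1}\to B.$$

If $k>n^2$, then $(u_i,v_i)=(u_{i'},v_{i'})$ for some $0\le i<i'\le k-1$. Removing the steps from $i$ to $i'$ in both walks contradicts minimality. Hence $k+s\le n^2+L\le2^J$. ∎

Next we charge unobserved variables to observed ones, separately at each scale $j\in[1,J]$. Go through $U$ in any order. On reaching $u$, look for a point $(A,k)\in K(u)$ with $k\le2^j$ such that fewer than $\lambda$ nodes have so far been charged to $A$ at this scale. If one exists, choose one, call it $\pi_j(u)$, and charge $u$ to $A$.

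Call an observed variable *saturated* if it receives $\lambda$ charges at some scale, and *free* otherwise. The procedure has three properties:

- (a) At each scale, at most $\lambda$ nodes are charged to any one variable.
- (b) At most $Jn/\lambda\le h/4$ variables are saturated.
- (c) If $K(u)$ contains a point with a free variable and delay at most $2^j$, then $\pi_j(u)$ is defined.

Call a point *relevant* if its variable is free and its delay is at most $2^J$.

**Lemma 6.3.** *Edges can be deleted from the model so that only unobserved variables have children, each has at most $\Delta$ children, and every footprint retains all of its relevant points.*

*Proof.* Say that a child $v$ of $H\in U$ *supplies* the point $(A,k)$ if either $v=A$ and $k=1$, or $v\in U$ and $(A,k-1)\in K(v)$. Every point of $K(H)$ is supplied by some child. Choose an inclusion-minimal set $C(H)$ of children that supplies all relevant points of $K(H)$. Keep only the edges $H\to v$ with $H\in U$ and $v\in C(H)$. By induction on the delay, every relevant point of every footprint survives.

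We now bound $|C(H)|$, working with footprints and walks in the original model. By minimality, each $v\in C(H)$ supplies a relevant point $(A_v,k_v)$ that no other member of $C(H)$ supplies. These points are distinct, so by (6.1) at most two members have $k_v\le\ell$.

Every other member has $2^{j-1}<k_v\le2^j$ for some $j\in[1,J]$ with $2^j>\ell$. Fix such a $j$, and let $\delta$ be the number of these members at scale $j$. For each of them, choose a hidden walk

$$H\to v=v_1\to v_2\to\dots\to v_{k_v-1}\to A_v,$$

and consider the pairs $(v_t,t)$ with $1\le t\le2^{j-1}$.

These $\delta2^{j-1}$ pairs are all different. Indeed, suppose $v_t=w_t$ for distinct members $v$ and $w$. We could follow the walk of $w$ up to step $t$ and the walk of $v$ afterward. Then $w$ would supply $(A_v,k_v)$, contrary to the choice of that point.

Let $(u,t)$ be one of the pairs, coming from the member $v$. The footprint of $u$ contains $(A_v,k_v-t)$, so $\pi_j(u)$ is defined by (c). Write $\pi_j(u)=(A,k)$, and map

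$$(u,t)\longmapsto(A,k+t).$$

The image is a point of $K(H)$ with delay at most $2^{j+1}$. Each point has at most $\lambda$ preimages. This is because its variable leaves at most $\lambda$ choices for $u$ by (a), and $u$ then determines $k$ and hence $t$. Using (6.1) and $2^j>\ell$, we obtain

$$\delta\,2^{j-1}\le2\lambda\left\lceil\frac{2^{j+1}}\ell\right\rceil\le\frac{6\lambda\,2^j}\ell.$$

Thus $\delta\le12\lambda/\ell$. Summing over the scales gives $|C(H)|\le\Delta$. ∎

We can now count. Let $E'$ be the set of triples $(A,B,s)\in\mathcal T$ for which $s\in b_{AB}$ in the marginal of the pruned model. Deleting edges creates no lags, so $E'\subseteq E$. By Lemmas 6.2 and 6.3, $E'$ contains every triple of $E$ whose two variables are free. By (b), at most $M/4$ triples of $\mathcal T$ involve a saturated variable. Therefore $|E'|\ge M/4$ whenever $|E|\ge M/2$.

At least $2^{M-1}$ sets $E$ have $|E|\ge M/2$. A pruned model determines $E'$, so it can arise from at most $2^{3M/4}$ of these sets. On the other hand, there are at most $(n+m+1)^{n\Delta}$ pruned models, as we see by listing the children of each unobserved variable and padding the lists with blanks. It follows that

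$$n\Delta\log(n+m+1)\ge M/4-1.$$

The left side is at least 1, and $M\ge m^2\ell/9$. Hence

$$m^2\ell\le72\,n\Delta\log(n+m+1).\tag{6.2}$$

Write $\Lambda=\log(m\ell)\ge1$. All implied constants below are absolute. By Section 6.1 we have $n\le3m^{3/2}\ell$, so both $J$ and $\log(n+m+1)$ are $O(\Lambda)$. Also $\lambda=O(1+\Lambda n/m)$, and $\Lambda/\ell\le1+\log m=O(\sqrt m)$. These estimates give

$$\Delta=O\!\left(\sqrt m+\frac{\Lambda^2n}{m\ell}\right).$$

Substituting into (6.2) yields

$$m^2\ell=O\!\left(n\Lambda\sqrt m+\frac{n^2\Lambda^3}{m\ell}\right).$$

If the first term on the right is the larger, then $n=\Omega(m^{3/2}\ell/\Lambda)$. If the second is the larger, then $n=\Omega(m^{3/2}\ell/\Lambda^{3/2})$. Either case gives the lower bound, and Theorem 6.1 is proved. ∎

We have not determined whether some logarithmic factor belongs in the true order of $N^*(m,L)$.
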